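\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\title{An Approximation Scheme for the Covering Path Problem\\ in the Rectilinear and Euclidean Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the covering path problem in $\mathbb{R}^{2}$ with finitely many demand points, finitely many candidate stops and a common coverage radius $k$. For $l_1$ and $l_2$ distances, we give a deterministic polynomial-time $(1+\eps)$-approximation for every fixed $\eps>0$. The radius, the travel cost and the individual stop costs are all part of the input. The algorithm also approximates the whole trade-off between path length $L$ and stop count $T$. As a consequence, the continuous $l_1$ problem with cost $\alpha L+\beta T$ and $k\geq 1$ has a $(1+\eps)$-approximation on every grid, whatever its shape, area or perimeter, in time polynomial in the input size, $k$ and $\alpha/\beta$.
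\end{abstract}

\section{Introduction}\label{sec:intro}
The covering path problem (CPP) asks for a cheapest path whose stops bring every customer within walking distance. It goes back to Current \cite{current}, and its closed version is the covering salesman problem of Current and Schilling \cite{cs}. Motivated by school bus routing, Zeng, Chopra and Smilowitz \cite{zcs} studied the trade-off between path length and stop count on a rectangular grid. Zeng, Smilowitz and Chopra \cite{zsc} then considered a grid of area $A$ and perimeter $P$. They placed the optimal cost between $\sigma(A-2k^2)$ and $2\sigma(A+16kP+32k^2)$ for an explicit $\sigma$, and removed the factor 2 for convex grids. These bounds give ratios $2+\eps$ and $1+\eps$ only when $A\gg kP$. On a thin region, such as the cross in \cite{zsc}, the lower bound can be off by a factor of order $k$. In this paper, we obtain ratio $1+\eps$ with no assumption on the region. We also allow arbitrary sets of candidate stops with individual costs.

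\begin{definition}[Discrete CPP]\label{def:discrete}
The input consists of nonempty finite sets $D$ of demand points and $F$ of candidates in $\mathbb{R}^2$, a radius $k>0$, a travel rate $\alpha\geq0$ and a fee $\beta_s\geq0$ for each $s\in F$, all rational. The walking norm and the driving norm are each $l_1$ or $l_2$. A candidate $s$ covers the set $D(s)$ of demand points within walking distance $k$ of it. A covering path is a sequence of candidates $s_1,\dots,s_T$ with $\bigcup_i D(s_i)=D$. Its cost is $\alpha L+W$, where $L$ is its length in the driving norm and $W=\sum_i\beta_{s_i}$.
\end{definition}

We assume that a covering path exists and write $n=|D|+|F|$.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, each of the following can be computed for the discrete CPP in deterministic polynomial time.
\begin{enumerate}
\item[(i)] A covering path whose cost is at most $1+\eps$ times the minimum.
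\item[(ii)] A list of covering paths such that, for every covering path with length $L$ and $T$ stops, some path in the list has length at most $(1+\eps)L$ and at most $(1+\eps)T$ stops.
\end{enumerate}
The same holds for paths with prescribed end stops and for closed tours.
\end{theorem}

The model of \cite{zsc} has a continuum of demand points and of possible stops.

\begin{definition}[Grid CPP \cite{zsc}]\label{def:grid}
A grid $G$ is a union of $A$ closed unit squares with integer corners. Stops may be placed anywhere in $G$, and every point of $G$ must be within $l_1$ distance $k$ of a stop. A path of $l_1$ length $L$ with $T$ stops costs $\alpha L+\beta T$.
\end{definition}

\begin{theorem}\label{thm:grid}
Fix $\eps>0$. Given any grid as a list of its squares, and rationals $k\geq1$ and $\alpha,\beta>0$, a $(1+\eps)$-approximate solution of the grid CPP can be computed in time polynomial in the input size, $k$ and $\alpha/\beta$.
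\end{theorem}

Approximation schemes were known for routing alone and for stop selection alone. For tiny $k$, the discrete CPP contains the planar traveling salesman problem (TSP), for which Arora \cite{arora} and Mitchell \cite{mitchell} gave schemes. For $\alpha=0$, it is weighted covering by congruent squares or disks, for which Erlebach and van Leeuwen \cite{evl} and Li and Jin \cite{lijin}, respectively, gave schemes. The closest result for the joint problem is due to Fekete, Mitchell and Schmidt \cite{fms}. Their scheme lets stops lie anywhere in the plane, and it assumes a constant scan size and a bounded ratio between the two cost rates. Free placement of stops is also assumed in the TSP with disk neighborhoods \cite{ah,dm} and in the covering tours with variable radii of \cite{arkin}. Fan \cite{fan} recently studied the asymptotic cost under random demand. To our knowledge, no approximation scheme was known for the problem in either definition above.

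The difficulty is that a good path may need an unbounded number of stops within one coverage radius. Such stops cannot be enumerated, and they cannot be rounded without losing coverage. A dynamic program for routing treats nearby stops together, whereas coverage ties a stop to others about $2k$ away. We show that every covering path can be changed slightly so that one hierarchy of its stops serves both purposes.

Several tools come from earlier work. We use the shifting technique of \cite{hm}, the choice of cuts of \cite{mitchell} and the patching of \cite{arora}. For $l_1$ coverage, we fold the plane modulo one, as in \cite{evl,chanhu}, and patch all the folded pieces of the path along common cuts. For disks, we finish with a sweep of parallel strips, an idea from \cite{aemn,em}. Reducing disk covering to an acyclic system of sweeps is the strategy of \cite{lijin}. Our reduction is a different one, which sorts demand points and stops by direction and is compatible with routing.

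In Section \ref{sec:dp}, we define paths of bounded width and optimize over them. In Section \ref{sec:general}, we reduce the existence of a near-optimal path of bounded width to a statement about a single block. Sections \ref{sec:square} and \ref{sec:disk} prove that statement for the two walking norms. Section \ref{sec:grid} proves Theorem \ref{thm:grid}.

\section{Dynamic Program for Paths of Bounded Width}\label{sec:dp}
A \textit{route} is a nonempty finite sequence of \textit{visits}, each made at a candidate. Several visits may use the same candidate, and each pays its fee. The first and last visits are \textit{end visits}, and the others are \textit{interior}. Deleting a visit never increases the length. For a set $U$ of visits in a family of routes, a \textit{run} of $U$ is a maximal set of consecutive visits on one route that all belong to $U$.

The \textit{basic sets} are the sets $D(s)$ and the intersections of $D$ with half-planes. A subset of $D$ is \textit{$m$-simple} if it is a Boolean combination of at most $m$ basic sets. There are $O(n^2)$ basic sets, so for fixed $m$ the $m$-simple sets can be listed in polynomial time.

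\begin{definition}[Plan]\label{def:plan}
Let $\Pi$ be a family of routes and $D_0\subseteq D$. A plan of width $m$ for $(\Pi,D_0)$ is a rooted binary tree whose leaves are the visits of $\Pi$. Each node is identified with the set $U$ of visits below it and has an $m$-simple label $Z(U)$. We require that:
\begin{enumerate}
\item[(i)] every node has at most $m$ runs;
\item[(ii)] $Z(\{s\})\subseteq D(s)$ at a leaf, and $Z(U)\subseteq Z(U_1)\cup Z(U_2)$ at a node with children $U_1,U_2$;
\item[(iii)] the label of the root contains $D_0$.
\end{enumerate}
\end{definition}

By (ii), every node covers its label. When constructing plans, we allow empty leaves with empty labels. They are removed afterwards by replacing each node that has an empty child with its other child. Our main structural result is the following.

\begin{theorem}\label{thm:structure}
For every $\eps>0$ there is an $m=m(\eps)$ with the following property. Given a covering path with length $L$, total fee $W$ and $T$ stops, there is a route with the same ends that has length at most $(1+\eps)L$, total fee at most $(1+\eps)W$, at most $20T$ visits, and a plan of width $m$ for $D$.
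\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main} from Theorem \ref{thm:structure}]
A state is a triple $(Z,M,t)$, where $Z$ is $m$-simple, $M$ is a list of at most $m$ ordered pairs of candidates, and $1\leq t\leq20n$. There are polynomially many states. For each state, we store the cheapest family of routes found that covers $Z$, has $t$ visits, and has the pairs in $M$ as its ends.

We process the states in order of $t$. For $t=1$, we try each single visit $s$ with $Z\subseteq D(s)$. For $t>1$, we try all pairs of states $(Z_1,M_1,t_1)$ and $(Z_2,M_2,t_2)$ with $t_1+t_2=t$ and $Z\subseteq Z_1\cup Z_2$. For each pair, we try all ways of concatenating the stored routes into routes with ends $M$. The length added by a concatenation is determined by the ends that it joins.

Every stored family covers its set $Z$. Conversely, take a node $U$ of a plan of width $m$. Its runs are concatenations of the runs of its children. By induction, the family stored for $Z(U)$, the ends of these runs and $|U|$ costs no more than these runs. Theorem \ref{thm:structure} now gives (i): take the cheapest state with $Z=D$ and $|M|=1$, and delete repeated visits. For (ii), apply Theorem \ref{thm:structure} with unit fees, let the dynamic program minimize length, and output the best such state for each $t$.

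Prescribed ends are imposed through $M$. For a tour, guess one of its stops and end the path at a free copy of that stop. Euclidean distances can be rounded in advance with relative error $\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Width Upper Bound for a General Instance}\label{sec:general}
It suffices to prove Theorem \ref{thm:structure} with factors $1+O(\eps)$, where $\eps=1/B$ for an integer $B\geq100$. In Sections \ref{sec:general}--\ref{sec:disk}, $O(\cdot)$ hides absolute constants. A quantity is \textit{bounded} if it is at most a function of $\eps$ alone. A set is \textit{simple} if it is $m$-simple for a bounded $m$.

After a similarity of the plane, the region covered by a stop is either an axis-parallel unit square or a disk of radius 1. We write $|\cdot|$ for the Euclidean norm and scale the driving norm to lie between $|\cdot|$ and $\sqrt2\,|\cdot|$. Lengths of routes use the driving norm, and all other distances are Euclidean. A stop covers only points within distance 1.

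In \ref{subsec:stops}, we show that a small area never needs a long route. In \ref{subsec:paths}, we reorder routes so that they have few runs in a hierarchy of rectangles. In \ref{subsec:proof}, we use both facts to separate the instance into blocks.

\subsection{Stop Selection}\label{subsec:stops}
Suppose that $\frac12\leq|p-s|\leq|p-s'|$ and let $\nu=(p-s)/|p-s|$. Expanding the squares gives $2\langle s'-s,p-s\rangle\leq|s'-s|^2$, and hence
\begin{equation}\label{eq:nearest}
\langle s'-s,\nu\rangle\leq|s'-s|^2 .
\end{equation}

\begin{proposition}\label{prop:thin}
Any set of visits in a square of side $b\geq1$ has a subset that covers the same demand points and can be ordered into a route of length $O(b^2)$.
\end{proposition}

\begin{proof}
Divide the square into $O(b^2)$ squares of diameter at most $\frac14$ and traverse them row by row. It suffices to find a route of length $O(1)$ in each. Take a minimal subset of the visits in one small square that covers the same points as all of them. We may assume that it has at least two members. Each member $s$ covers a point $p_s$ that no other member covers.

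For square coverage, sort the members into four classes by a closed quadrant containing $p_s-s$. If $s,s'$ are in one class and $s'-s$ lies in that quadrant, then $s'$ covers $p_s$. So this never happens for $s\neq s'$, and each class lies on a monotone staircase.

For disk coverage, $|p_s-s|\geq\frac34$, since another member fails to cover $p_s$. Sort the members into $O(1)$ classes such that, within a class, the vectors $(p_s-s)/|p_s-s|$ are within $\frac14$ of one unit vector $e$. Applying \eqref{eq:nearest} at both $s$ and $s'$ gives $|\langle s'-s,e\rangle|\leq\frac12|s'-s|$ within a class. Thus each class, sorted along $e^\perp$, is a route of length $O(1)$.
\end{proof}

\subsection{Path Generation}\label{subsec:paths}
Consider an axis-parallel square mesh of spacing $h$. A \textit{cut} of a mesh rectangle is the intersection of its interior with a mesh line that meets the interior. A \textit{hierarchy} splits a mesh rectangle recursively by cuts until single mesh squares remain. We always take the mesh in general position: its lines avoid all visits and demand points, and its vertices avoid the routes, drawn with straight segments.

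The next proposition adapts \cite{arora,mitchell} to several routes at once. It does not need the visits to be at candidates.

\begin{proposition}\label{prop:patch}
Suppose that $t$ routes lie in a mesh rectangle and cross the mesh lines $N$ times in total. For every integer $r\geq1$, there are a hierarchy and a reordering of the interior visits of each route such that the total length grows by $O(thN/r)$, and the visits in any rectangle of the hierarchy form $O(r)$ runs on each route.
\end{proposition}

\begin{proof}
We first choose the cuts. Call an interior mesh vertex of the current rectangle \textit{vertically loaded} if the vertical cut through it has at least $r$ crossings on each side of it. Define \textit{horizontally loaded} in the same way. The \textit{load} $\lambda$ of a vertical (horizontal) cut is its number of vertically (horizontally) loaded vertices.

If the rectangle has no interior vertex, choose any cut. Otherwise suppose, by symmetry, that it has at least as many horizontally loaded vertices as vertically loaded ones. The same is then true on some vertical cut, which we choose. Each horizontally loaded vertex on this cut marks the $r$ nearest crossings to its left on its horizontal line. In every later rectangle, a marked crossing has fewer than $r$ crossings to its right, so it is never marked again. Therefore, the chosen cuts satisfy $\sum\lambda\leq N/r$.

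On a chosen cut, call all crossings other than the first $r$ and the last $r$ \textit{middle} crossings. They lie in a segment of length at most $(\lambda+1)h$. Each crossing lies on exactly one chosen cut, so at most $N/2r$ cuts have middle crossings. These segments thus have total length $O(hN/r)$.

Next, view one route as a path graph. Subdivide it at each crossing by two vertices, one assigned to each adjacent mesh square, joined by a \textit{link} of length zero. Let $z_1,\dots,z_q$ be the middle crossings of this route on a chosen cut, in order along the cut, with $q\geq1$. Delete their links. On each side of the cut, join $z_i$ to $z_{i+1}$ by one edge if $i$ is odd and by two edges if $i$ is even. Insert the link at $z_q$ once if $q$ is odd and twice if $q$ is even. This preserves connectivity and the parity of every degree. Over all cuts and routes, it adds length $O(thN/r)$.

The new graph has an Euler trail from the first visit to the last. An edge leaving a rectangle of the hierarchy comes from one of the at most four chosen cuts that contain its sides. Each such cut contributes at most $2r+2$ links and four other edges. So the trail enters the rectangle $O(r)$ times. Deleting the subdivision vertices gives the required order.
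\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}\label{subsec:proof}
We use the following statement, which is proved in Sections \ref{sec:square} and \ref{sec:disk}.

\begin{proposition}\label{prop:block}
Let $\Pi$ be a family of $O(B)$ routes of total length $O(B^2)$ in a square of side $B+6$. Suppose that $\Pi$ covers a $4$-simple set $D_0$ and that no interior visit shares its location with another visit. Then there is a family $\Pi'$ with the same pairs of end visits, using at most four copies of each visit of $\Pi$, such that $(\Pi',D_0)$ has a plan of bounded width. The total length and the total fee each grow by a factor of at most $1+O(\eps)$.
\end{proposition}

Consider a covering path with length $L$ and total fee $W$. If $L<1$, delete interior visits at repeated locations and apply Proposition \ref{prop:block} with $D_0=D$.

Suppose that $L\geq1$. Tile the plane by unit cells, of which $O(L)$ contain visits. Overlay a uniformly shifted mesh of spacing $B$, and call its squares \textit{blocks}. A \textit{border cell} is a cell that contains a visit and is within distance 1 of a mesh line. By Markov's inequality, there is a shift for which the path has $O(L/B)$ crossings, there are $O(L/B)$ border cells, and their visits have total fee $O(W/B)$.

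For each border cell $c$, Proposition \ref{prop:thin} gives a route $\rho_c$ of length $O(1)$ that covers the same points as the visits in $c$. At most four blocks are within distance 1 of $c$. In each of them, choose a \textit{placeholder} point within distance 2 of $c$, and insert it as an interior point of the path next to a visit in $c$. Each insertion adds $O(1)$ to the length and to the number of crossings.

Apply Proposition \ref{prop:patch} with $t=1$ and $h=r=B$, in a rectangle that contains the path and $D$. Then replace each placeholder of $c$ by a copy of $\rho_c$. Altogether, the length grows by $O(\eps L)$ and the fee by $O(\eps W)$. Each original visit now occurs at most five times.

An original visit is \textit{owned} by the block containing it, and a copy is owned by the block of its placeholder. The visits owned by a block $Q$ lie within distance 3 of $Q$. They cover $D\cap Q$, because an original visit outside $Q$ that covers a point of $Q$ lies in a border cell with a placeholder in $Q$. For each rectangle $R$ of the hierarchy, the set $U(R)$ of visits owned by its blocks has $O(B)$ runs.

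Let $\Pi_Q$ be the family of runs of $U(Q)$. We may assume that its length is $O(B^2)$. Indeed, if it has interior visits, we can replace them all by one route from Proposition \ref{prop:thin}, inserted between the ends of one run, and we do so if the result is shorter. We also delete interior visits at repeated locations. Now replace each nonempty $\Pi_Q$ by the family from Proposition \ref{prop:block}, with $D_0=D\cap Q$. These changes take place inside the runs, so each $U(R)$ still has $O(B)$ runs.

Label $U(R)$ by the $4$-simple set $D\cap R$, and attach the plans of the blocks at the leaves of the hierarchy. This is a plan of bounded width for $D$, with at most $20T$ visits. \qed

\section{Width Upper Bound for a Block with Square Coverage}\label{sec:square}
In proving Proposition \ref{prop:block}, we may \textit{break} routes by removing segments. End visits are preserved, so the segments can be restored afterwards, and restoring them creates no new runs.

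\begin{proof}[Proof of Proposition \ref{prop:block} for squares]
By averaging over shifts, choose the origin so that only $O(B^2)$ segments join different half-open integer cells. Break these segments. This leaves a bounded number $t$ of routes, each within one cell.

Translate the demand points by $(\frac12,\frac12)$, so that $s$ covers $p$ exactly when $p-s\in[0,1]^2$. Write each point as $z=\lfloor z\rfloor+\bar z$, with $\bar z\in[0,1)^2$. Then $s$ covers $p$ if and only if, for both coordinates $i$,
\begin{equation}\label{eq:fold}
\big(\lfloor p_i\rfloor=\lfloor s_i\rfloor\text{ and }\bar s_i\leq\bar p_i\big)
\quad\text{or}\quad
\big(\lfloor p_i\rfloor=\lfloor s_i\rfloor+1\text{ and }\bar p_i\leq\bar s_i\big).
\end{equation}

The map $z\mapsto\bar z$ translates each route into $[0,1)^2$. Choose a mesh that separates all distinct points among the $\bar s$ and $\bar p$, and whose spacing $h$ is smaller than every positive segment length. Then $hN$ is at most a constant times the total length. Apply Proposition \ref{prop:patch} to the translated routes with $r=tB$, in a rectangle containing $[0,1]^2$. The length grows by a factor $1+O(\eps)$. For each rectangle $R$ of the hierarchy, the set $U(R)=\{s:\bar s\in R\}$ has a bounded number of runs. We label it by $Z(R)=Z_{out}(R)\cup Z_{in}(R)$, where
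\begin{align*}
Z_{out}(R)&=\{p\in D_0:\ \bar p\notin R\text{ and some visit in }U(R)\text{ covers }p\},\\
Z_{in}(R)&=\{p\in D_0:\ \bar p\in R\text{ and no visit outside }U(R)\text{ covers }p\}.
\end{align*}

We check that these sets are simple. Only a bounded number of cells are involved, so $\{p\in D_0:\bar p\in R\}$ is simple. If $\bar p\notin R$, then in one coordinate, condition \eqref{eq:fold} has the same outcome for all visits of $U(R)$ in a given cell. If one of these visits covers $p$, so does one that is extreme in the other coordinate. Hence four visits per cell determine $Z_{out}(R)$. Similarly, sort the visits outside $U(R)$ by their cell and by whether $\bar s$ lies left of, right of, above or below $R$. If $\bar p\in R$, then in one coordinate, \eqref{eq:fold} has the same outcome throughout a class. Hence two extreme visits per class determine $Z_{in}(R)$.

Let $R$ have children $R_1,R_2$, and let $p\in Z(R)$. If $\bar p\notin R$, then $p\in Z_{out}(R_1)\cup Z_{out}(R_2)$. If $\bar p\in R_1$, then either $U(R_2)$ covers $p$ and $p\in Z_{out}(R_2)$, or it does not and $p\in Z_{in}(R_1)$. The case $\bar p\in R_2$ is symmetric. Thus $Z(R)\subseteq Z(R_1)\cup Z(R_2)$.

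The root has label $D_0$. At a leaf $R$, the set $U(R)$ occupies at most one location per cell, so it has bounded size. It covers $Z(R)$, because $\Pi$ covers $D_0$. We complete the plan with any binary tree on $U(R)$, labeling each node $U$ by $\bigcup_{s\in U}D(s)$.
\end{proof}

\section{Width Upper Bound for a Block with Disk Coverage}\label{sec:disk}
For disks, we set aside a bounded number of visits and give each remaining visit a direction. We then sort the demand by direction as well. Within one class of directions, stops and demand points fall into alternating strips, which can be swept together.

Let $\omega=\pi/B$, $\delta=\pi/B^2$ and $J=2B^2$. Fix unit vectors $e_1,\dots,e_J$ spaced at angle $\delta$. We write $\angle(u,v)\in[0,\frac\pi2]$ for the angle between the \textit{lines} spanned by $u$ and $v$.

\subsection{Stop Selection}\label{subsec:disk-stops}
Break $\Pi$ greedily into a bounded number of routes of length at most $\delta$. For $p\in D_0$, let $\mu(p)$ be a nearest visit, which necessarily covers $p$. Let $D_1$ be the set of points of $D_0$ that no end visit covers. Then
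\begin{equation}\label{eq:far}
|p-s|>1-\delta\qquad\text{for every $p\in D_1$ and every visit $s$.}
\end{equation}

Call a visit $s$ \textit{wide} if $s=\mu(p)=\mu(p')$ for some $p,p'\in D_1$ with $\angle(p-s,p'-s)>\delta$. The triangle $spp'$ then has area at least $\frac18\sin\delta$ and lies in the Voronoi cell of $s$. Wide visits are interior, so their locations are distinct. Their triangles have disjoint interiors and lie in a square of side $B+8$. Therefore, the set $X$ of end visits and wide visits has bounded size.

Let $D_2\subseteq D_1$ be the simple set of points of $D_0$ that $X$ does not cover. Call the visits in $\mu(D_2)$ \textit{ordinary}, and delete all visits that are neither ordinary nor in $X$. For each ordinary $s$, choose $p\in D_2$ with $\mu(p)=s$ and put $\nu_s=(p-s)/|p-s|$. Since $s$ is not wide,
\begin{equation}\label{eq:direction}
\angle(p'-s,\nu_s)\leq\delta\qquad\text{whenever $p'\in D_2$ and $\mu(p')=s$.}
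\end{equation}

Round each $\nu_s$ to a nearest $e_i$. The ordinary visits of one route with the same rounded vector form a \textit{chain} $C$, and we denote that vector by $e_C$. Each route has at most $J$ chains.

\begin{proposition}\label{prop:chains}
Any two visits $s\neq s'$ of a chain $C$ satisfy $\angle(s'-s,e_C^\perp)\leq3\delta$. The chains on a route of length $\ell$ have total diameter $O(\ell)$.
\end{proposition}

\begin{proof}
Let $s\in C$ and $s'\in C'$ be distinct visits on one route, and let $v=(s'-s)/|s'-s|$. Since $|s'-s|\leq\delta$, inequality \eqref{eq:nearest} gives $\langle v,\nu_s\rangle\leq\delta$ and $\langle v,\nu_{s'}\rangle\geq-\delta$. Hence
\begin{equation}\label{eq:chord}
\langle v,e_C\rangle\leq2\delta,\qquad\langle v,e_{C'}\rangle\geq-2\delta .
\end{equation}
Taking $C=C'$ proves the first claim.

For the second, divide the unit circle into eight equal arcs and consider the chains with $e_C$ in one of them. Choose axes so that $e_C=(\sin\theta_C,\cos\theta_C)$ with $|\theta_C|\leq\frac\pi8$. If the $x$-coordinate of $s$ is at most that of $s'$, then $v=(\cos\phi,\sin\phi)$ with $|\phi|\leq\frac\pi2$. By \eqref{eq:chord}, $\phi+\theta_C\leq3\delta$ and $\phi+\theta_{C'}\geq-3\delta$, so $\theta_C\leq\theta_{C'}+6\delta$. If the intervals spanned by the $x$-coordinates of two chains meet, this applies in both orders, and $|\theta_C-\theta_{C'}|\leq6\delta$. So each number lies in at most seven of these intervals, and their total length is at most $7\ell$. By the first claim, the diameter of a chain is at most twice the length of its interval.
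\end{proof}

\subsection{Demand Partition}\label{subsec:demand}
Sorting the demand by the direction of $\mu(p)$ need not give simple sets. We obtain simple sets by letting points change the visit that covers them.

\begin{proposition}\label{prop:partition}
The set $D_2$ can be partitioned into a bounded number of simple sets $Y$, each with a unit vector $\nu_Y$, such that every $p\in Y$ is covered by an ordinary visit $s$ with
\[
\angle(p-s,\nu_Y)\leq3\delta\qquad\text{and}\qquad\angle(\nu_s,\nu_Y)\leq4\delta .
\]
\end{proposition}

\begin{proof}
Use a mesh to split $D_2$ into a bounded number of simple sets of diameter at most $\delta/4$. Let $E$ be one of them. For each $s\in\mu(E)$, choose $p\in E$ with $\mu(p)=s$, and give $s$ a \textit{type} $i$ such that $e_i$ is within angle $\delta/2$ of the vector $p-s$. By \eqref{eq:far}, the vector $z-s$ is within angle $\delta$ of $e_i$ for every $z$ in the convex hull of $E$. By \eqref{eq:direction}, $\angle(\nu_s,e_i)\leq2\delta$. Let $E_i$ be the set of points of $E$ covered by visits of type $i$. These sets cover $E$.

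We claim that if $\angle(e_i,e_j)>2\delta$, then a line strictly separates $E_i\setminus E_j$ from $E_j\setminus E_i$. Take $p\in E_i\setminus E_j$ and $q\in E_j\setminus E_i$. Some $s$ of type $i$ satisfies $|p-s|\leq1<|q-s|$, so $\langle q-p,\frac{p+q}{2}-s\rangle>0$. Thus $q-p$ makes an angle less than $\frac\pi2+\delta$ with $e_i$. By symmetry, the same holds with $-e_j$.

Choose axes in which $e_i$ and $-e_j$ have arguments $\pm\psi$, where $\delta<\psi<\frac\pi2-\delta$. A nonzero vector with nonpositive first coordinate makes an angle of at least $\min(\frac\pi2+\psi,\pi-\psi)>\frac\pi2+\delta$ with one of them. So $q-p$ has positive first coordinate for all such $p$ and $q$, which proves the claim.

Cut $E$ by these at most $J^2$ lines, and let $Y$ be a nonempty part. Whenever $\angle(e_i,e_j)>2\delta$, one of $E_i\cap Y$ and $E_j\cap Y$ contains the other. Take a minimal collection of the sets $E_i$ that covers $Y$. Any two of its types satisfy $\angle(e_i,e_j)\leq2\delta$. We let $\nu_Y$ be one of these vectors $e_i$.
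\end{proof}

We now form the strips. Divide the circle $\mathbb{R}/\pi\mathbb{Z}$ of line directions into $B$ half-open arcs $I$ of length $\omega$, with a uniformly random rotation. Independently, choose $\tau$ uniformly in $[0,\frac12)$. For each $I$, let $n_I$ be a unit vector along its middle direction, and define coordinates
\[
x_I(z)=\langle z,n_I^\perp\rangle,\qquad y_I(z)=\langle z,n_I\rangle-\tau .
\]
For $j\in\mathbb{Z}$, let $H_j=[\frac j2,\frac{j+1}2)$. The \textit{list} $D_{I,j}$ consists of the points $p\in D_2$ with $y_I(p)\in H_j$ whose part $Y$ has the direction of $\nu_Y$ in $I$. The lists are simple and partition $D_2$.

Let $C$ be a chain on a route with first visit $o$. We put $C$ in the \textit{group} $(I,j)$ if the direction of $e_C$ is within $10\delta$ of $I$ and $y_I(o)$ is within $\omega$ of $H_j$. The number of nonempty lists and groups is bounded. Each chain is in at least one and at most four groups. Call it \textit{shared} if it is in more than one. This happens with probability $O(\delta/\omega+\omega)=O(\eps)$. By Proposition \ref{prop:chains} and Markov's inequality, we can fix the random choices so that (a) below holds.
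\begin{enumerate}
\item[(a)] The total diameter of the shared chains is $O(\eps)$ times the length of $\Pi$, and their total fee is $O(\eps)$ times the fee of $\Pi$.
\item[(b)] Two unshared chains on one route with $\angle(e_C,e_{C'})\leq10\delta$ are in the same group.
\item[(c)] The groups $(I,j-2)$ and $(I,j+2)$ together cover $D_{I,j}$. In the coordinate $y_I$, the first lies entirely below $D_{I,j}$ and the second entirely above it.
\end{enumerate}

For (b), both chains are in the group $(I,j)$ with the direction of $e_C$ in $I$ and $y_I(o)\in H_j$. For (c), let $p\in D_{I,j}$ and take $s\in C$ from Proposition \ref{prop:partition}. The direction of $e_C$ is within $5\delta$ of $I$. By \eqref{eq:far},
\[
(1-\delta)\cos\omega\leq|y_I(p)-y_I(s)|\leq1 .
\]
So $y_I(o)$ is within $2\delta+\omega^2/2\leq\omega$ of $y_I(p)-1$ or of $y_I(p)+1$, as required. The second statement in (c) follows from $\omega+\delta<\frac12$.

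\subsection{Path Generation}\label{subsec:disk-paths}
Give each group its own copy of every shared chain in it, so that every ordinary visit now belongs to exactly one group. Order each group $(I,j)$ by $x_I$, breaking ties arbitrarily.

\begin{proposition}\label{prop:reorder}
The routes can be rearranged to include these copies, with the same end visits and a total length at most $1+O(\eps)$ times that of $\Pi$, so that every initial segment of every group has a bounded number of runs.
\end{proposition}

\begin{proof}
To \textit{bundle} a subset $S$ of a chain, sort it along the chain, leave its first visit in place, and move the others directly behind that visit. By Proposition \ref{prop:chains}, this adds length $O(\diam S)$.

\textit{Separating the groups.} Bundle every shared chain, and put its further copies directly after it, each as a bundle. By (a), the total cost is acceptable.

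Consider a route whose length before this step was $\ell>0$. (Routes of length zero have no chains.) Let $\eta=\eps\delta\ell/J^2$. For unshared chains $C,C'$ on this route with $\angle(e_C,e_{C'})>10\delta$, say that $s\in C$ is \textit{close to} $C'$ if it is within $\eta$ of a visit of $C'$. Suppose that distinct $s_1,s_2\in C$ are within $\eta$ of $s_1',s_2'\in C'$. Then $s_1-s_2$ is within $2\eta$ of $s_1'-s_2'$. By Proposition \ref{prop:chains}, either $s_1'=s_2'$ or $\angle(s_1-s_2,s_1'-s_2')\geq4\delta$. In both cases,
\[
|s_1-s_2|\leq\frac{2\eta}{\sin4\delta}\leq\frac\eta\delta .
\]
The visits that are close to some chain can therefore be partitioned into at most $J^2$ subsets of chains, each of diameter at most $\eta/\delta$. Bundle these subsets, at cost $O(\eps\ell)$.

Only a bounded number of segments touch $X$ or the first or last visit of a bundle. Any other segment between different groups joins two unbundled visits. By (b), their chains make an angle greater than $10\delta$, so the segment is longer than $\eta$. The route has length $O(\ell)$, so there are $O(\ell/\eta)$ such segments, which is bounded. Hence each group has a bounded number of runs.

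\textit{Ordering within a group.} Consider one run of a group $(I,j)$, of length $\ell'$, and let $r=JB$. Call a gap between consecutive distinct $x_I$-coordinates of its visits \textit{light} if at most $r$ segments of the run pass over it. The other gaps have total width at most $\ell'/r$. The light gaps thus divide the run's visits into clusters of total width at most $\ell'/r$.

For each cluster and each chain, bundle their common visits in increasing order of $x_I$, leaving out the two ends of the run. Chords of these chains are within angle $\omega+13\delta$ of the $x_I$-axis, so the cost is $O(J\ell'/r)=O(\eps\ell')$. Bundling inside a cluster does not increase the number of segments over a light gap.

An initial segment of the group meets the run in some whole clusters and part of the next cluster. The whole clusters form at most $r+1$ runs. The remaining part consists of initial segments of at most $J$ bundles, and possibly the two ends. Summing over the runs of the group completes the proof.
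\end{proof}

\subsection{Proof of Proposition \ref{prop:block} for Disks}
The bounds on length, fees and copies are established, and it remains to construct the plan. Order each list $D_{I,j}$ lexicographically by $(x_I,y_I)$. Its initial segments are simple.

We first assign the points of $D_{I,j}$ to visits, omitting the subscript $I$ on coordinates. For $s$ in group $(I,j-2)$, let
\[
f_s(\xi)=y(s)+\sqrt{1-(\xi-x(s))^2},
\]
with $f_s(\xi)=-\infty$ if $|\xi-x(s)|>1$. If this group covers $p\in D_{I,j}$, assign $p$ to the first of its visits that maximizes $f_s(x(p))$. This visit covers $p$, because $y(s)\leq y(p)\leq f_s(x(p))$ by (c).

This assignment is nondecreasing along the list. Suppose instead that points with coordinates $\xi<\xi'$ are assigned to $s$ and $s'$, where $s'$ precedes $s$. The numbers $\xi-x(s')$ and $\xi'-x(s)$ lie between $\xi-x(s)$ and $\xi'-x(s')$ and have the same sum. Concavity gives
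\[
f_{s'}(\xi)+f_s(\xi')\geq f_s(\xi)+f_{s'}(\xi').
\]
This contradicts $f_{s'}(\xi)<f_s(\xi)$ and $f_s(\xi')\leq f_{s'}(\xi')$. We assign the remaining points of $D_{I,j}$ to group $(I,j+2)$ in the same way, using lower semicircles. That assignment is also nondecreasing.

The plan adds the visits one at a time, starting with $X$. At each moment, an initial segment of each group has been added, and its last visit, if any, is \textit{current}. An initial segment of each list has been \textit{served}. We allow two moves:
\begin{itemize}
\item serve the first unserved point of a list, if it is assigned to a current visit;
\item add the next visit of a group, if no unserved point is assigned to its current visit.
\end{itemize}
Every unserved point is always assigned to a visit that is current or not yet added.

We claim that the moves continue until all visits are added and all points are served. Suppose that no move is possible and that a group $(I,j)$ is unfinished. Some unserved point of a list $D_{I,j\pm2}$ is assigned to its current visit. The first unserved point $q$ of this list is assigned to a visit not yet added. By monotonicity, that visit is not in $(I,j)$. It is therefore in $(I,j\pm4)$, which is also unfinished. Draw an arrow from $(I,j)$ to that group. There are finitely many unfinished groups, and each points to a neighbor on a line, so two of them point to each other. Both arrows arise from the list between them, and hence from the same point $q$. Then $q$ is assigned to both groups, a contradiction. Once all groups are finished, all remaining points can be served. This proves the claim.

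Let $U$ be the set of visits added so far. Its label consists of the served points, together with the sets $D(s)$ for all $s$ that are current or in $U\cap X$. This label is simple, and $U$ has a bounded number of runs by Proposition \ref{prop:reorder}. Serving a point leaves the label unchanged. Adding a visit $s$ gives a label contained in $Z(U)\cup D(s)$. So we may give $U\cup\{s\}$ the children $U$ and $\{s\}$, the latter with label $D(s)$. The final label contains $D_0$, and we have a plan of bounded width. \qed

\section{Approximation Scheme for a General Grid}\label{sec:grid}
We reduce the grid CPP to the discrete CPP. Rounding stops one at a time could destroy coverage, so we move them all together.

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Given a covering path of length $L$, visit the center of each square of $G$ directly after a stop that covers this center, and then delete the old stops. Since $k\geq1$, the result is a covering path with $A$ stops and length at most $L+2kA$. So paths with more than $T_0=\lceil A(1+2k\alpha/\beta)\rceil$ stops can be ignored. By compactness, there is an optimal path, with $T\leq T_0$ stops.

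Use the coordinates $u=x+y$ and $v=x-y$, in which the $l_1$ norm becomes the maximum norm. Let $z^*\in\mathbb{R}^{2T}$ list the coordinates of the optimal stops, and let $q=\lceil\alpha/(\eps\beta)\rceil$. Consider the functions
\[
z\mapsto\pm z_i+ak+b/q,\qquad a\in\{-1,0,1\},\quad b\in\mathbb{Z}.
\]
Let $\mathcal{P}$ be the set of $z$ at which these functions have the same order, including ties, as at $z^*$. Comparing $z_i$ with $-z_i+b/q$ shows that $|z_i-z_i^*|\leq\frac1{2q}$ on $\mathcal{P}$. Only finitely many of the resulting constraints matter, so the closure of $\mathcal{P}$ is a polytope.

Every $z\in\mathcal{P}$ describes a feasible stop set. To see this, send the value of each function at $z^*$ to its value at $z$, and interpolate linearly. This gives an increasing bijection $\varphi$ of $\mathbb{R}$ that is odd and commutes with integer translations. The squares of $G$ are defined by comparisons between $u$ and $\pm v+c$ with $c\in\mathbb{Z}$. Hence $(u,v)\mapsto(\varphi(u),\varphi(v))$ maps each of them onto itself. It also maps the old stops and their coverage regions onto the new ones. Feasibility is a closed condition, so it holds on the closure of $\mathcal{P}$.

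Let $z$ be a vertex of this closure. Its path costs at most $\alpha T/q\leq\eps\beta T$ more than the optimum. The vertex is the unique solution of a system of equations $\pm z_i\pm z_j=ak+b/q$ with $|a|\leq2$, where $i=j$ is allowed. View the equations as edges of a graph on the $2T$ variables. By uniqueness, each component contains a cycle or loop along which substitution reverses the sign of a variable. Walking from $i$ to this cycle, around it and back expresses $2z_i$ as a signed sum of at most $4T$ right-hand sides. Thus
\[
z_i\in\Big\{\frac{ak}2+\frac b{2q}:\ a,b\in\mathbb{Z},\ |a|\leq8T_0\Big\}.
\]

Let $F$ be the set of the $O(AT_0^2q^2)$ points of $G$ with both coordinates of this form, each with fee $\beta$. Form the arrangement of the lines bounding their coverage regions and the squares of $G$. Let $D$ contain one point from each open two-dimensional face inside $G$. Coverage regions are closed, so a subset of $F$ covers $G$ exactly when it covers $D$. Theorem \ref{thm:main} now gives a path of cost at most $(1+\eps)^2$ times the optimum, and we rescale $\eps$.
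\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
We have shown that stop selection and routing in the plane can be optimized jointly to any fixed accuracy, for $l_1$ or $l_2$ distances and a common coverage radius. The shape of the region plays no role. In particular, the guarantee applies to school zones with narrow arms, holes or several components, where bounds based on area can be weak.

The exponent of the running time grows with $1/\eps$, and we do not propose the algorithm for direct use in practice. Such growth is unavoidable unless $\mathrm{FPT}=\mathrm{W}[1]$, already for covering points by unit squares with no travel cost \cite{marx}. The restriction to the plane is also needed in the Euclidean case, since covering points by given unit balls in $\mathbb{R}^3$ is APX-hard \cite{changrant}.

Our results concern a single vehicle without a capacity limit. We leave open the extensions to bus capacities, to walking radii that vary between students, and to arbitrary walking norms.

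\end{document}
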